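# The price of bias terms in multiclass and structured SVM

Claude

*Autonomous unpublished manuscript*

**Abstract** Pegasos trains a multiclass or structured Support Vector Machine (SVM) to accuracy $\epsilon$ from $\tilde O(R^2/(\lambda\epsilon))$ examples, however many classes there are. Here $\lambda$ is the regularization parameter and $R$ bounds the norm of the features. We ask what becomes of this guarantee when each of the $K$ classes has an unregularized bias. For the usual multiclass SVM, the number of examples needed to find the weights to high accuracy is multiplied by $K^2$. With a general joint feature map it is multiplied by $K^3$. In both cases we give an algorithm and a lower bound for all algorithms, and they match up to a factor of $\ln K$. For label sequences the factor is $2^{\Theta(K)}$, already at length two. An alphabet of logarithmic size therefore destroys the fast rate and forces $\Omega(1/\epsilon^2)$ examples.

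**Keywords** SVM · Bias term · Stochastic gradient descent · Lower bounds

## 1 Introduction

Linear classifiers commonly have one bias per class, and the biases are commonly left out of the regularizer. Formally, let $\mathcal Y$ be a finite label set and $S=\{(x_i,y_i)\}_{i=1}^m$ a training set. We are given features with $\|\phi(x,j)\|\le R$, costs $\Delta(j,y)\ge0$ with $\Delta(y,y)=0$, and fixed vectors $a_j$ that specify which biases label $j$ uses. The loss is

$$\ell(w,b;(x,y))=\max_{j\in\mathcal Y}\big\{\Delta(j,y)+\langle w,\phi(x,j)-\phi(x,y)\rangle+\langle b,a_j-a_y\rangle\big\},\tag{1}$$

and the objective is

$$F(w,b)=\frac\lambda2\|w\|^2+\frac1m\sum_{z\in S}\ell(w,b;z),\qquad f(w)=\min_bF(w,b).\tag{2}$$

Let $w^\star$ minimize $f$. We call $w$ *$\epsilon$-accurate* if $f(w)\le f(w^\star)+\epsilon$. Throughout, $\lambda\le R^2$ and $\epsilon\le1$, and $c,C$ denote positive absolute constants whose values may change. Three models are of main interest.

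- **(A) Multiclass SVM** [4]. There are $K$ classes, $a_j=e_j$, and each class has its own weight vector: $\langle w,\phi(x,j)\rangle=\langle w_j,x\rangle$.
- **(B) Joint features.** There are $K$ classes, $a_j=e_j$, and $\phi$ is arbitrary.
- **(C) Sequences of length two.** Here $\mathcal Y=[K]^2$, $\phi$ is arbitrary, and each symbol has a bias: $a_{(j,k)}=e_j+e_k$.

Shalev-Shwartz, Singer, Srebro and Cotter [13] extend Pegasos in two directions. Their Sect. 5 covers multiclass and sequence prediction without biases, with an iteration bound that does not depend on $|\mathcal Y|$. Their Sect. 6 discusses adding a bias to the binary problem. We ask whether the two extensions can be had together.

Let $N(\epsilon)$ be the least $N$ such that some randomized algorithm, reading at most $N$ examples of its choice, finds an $\epsilon$-accurate $w$ with probability at least $9/10$ on every training set, of any size and dimension. For definiteness we use the zero-one cost $\Delta(j,y)=\mathbb 1[j\ne y]$, although our upper bounds hold for all costs. We prove the following bounds on the ratio of $N(\epsilon)$ to $R^2/(\lambda\epsilon)$, up to absolute constants.

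| Model | Lower bound (small $\epsilon$) | Upper bound (all $\epsilon$) |
|---|---|---|
| (A) | $K^2/\ln K$ | $K^2$ |
| (B) | $K^3/\ln K$ | $K^3$ |
| (C) | $4^K$ | $8^KK^3\ln K$ |

Thus $K$ free parameters cost much more than a factor of $K$. Two effects multiply. A sample of size $N$ misjudges $K$ probabilities by about $\sqrt{K/N}$ in total. The optimality conditions for the biases can then force this entire error along a chain of $\Theta(K)$ classes, moving the weights at every link.

We next describe the closest earlier work and the ideas that we borrow.

**Stochastic methods with a bias** Without biases, $O(R^2/(\lambda\epsilon))$ examples suffice [6, 13]. With a bias, $F$ is not strongly convex, and the standard analysis gives the rate $1/\sqrt T$ after $T$ iterations [7, 13]. The batch perceptron of [3] accommodates a bias, but its iterations take time linear in $m$. An unregularized threshold also arises in distributionally robust optimization, where Levy et al. [8] obtain bounds of order $1/\epsilon^2$ for convex losses.

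**Searching over the bias** An outer search over a scalar bias is proposed in [13], with a stated runtime proportional to $1/(\lambda\epsilon)$ up to logarithms. No such bound can hold for the pair $(w,b)$. If all features vanish and the two labels have frequencies $\frac12\pm2\epsilon$, an $\epsilon$-optimal bias identifies the majority label, which takes $\Omega(1/\epsilon^2)$ examples. This is why we measure accuracy by $f$. Once $w$ is known, the best biases for it can be fitted from its scores. Our lower bounds apply a fortiori to finding the pair.

**Error bound conditions** Xu et al. [15] and Liu et al. [10] obtain rates of order $1/T$ for piecewise linear and piecewise quadratic problems without strong convexity. Their constants come from error bounds that depend on the data. Ours depend only on the vectors $a_j$.

**Sensitivity of linear programs** Our main tool is an exchange inequality in the spirit of the proximity theorems of Cook et al. [2] and of translation submodularity in discrete convex analysis [12]. Its constant is an $\ell_1$ version of the circuit imbalance measure surveyed in [5]. For the binary hard-margin SVM, the Lipschitz dependence of the bias on $w$ is noted in [11].

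**Distribution testing** Valiant and Valiant [14] studied how hard it is to estimate the distance of a distribution from uniform. We embed this problem in SVM training and apply the lower bound of Canonne et al. [1].

## 2 The algorithm

### 2.1 The geometry of the biases

Let $D=\{a_j-a_k:j,k\in\mathcal Y\}$, and let $p\ge1$ be the dimension of its span. The loss depends on $b$ only through the products $\langle b,d\rangle$ with $d\in D$. We therefore identify vectors $b$ that have the same products, and use the norm

$$|b|=\max_{d\in D}\langle b,d\rangle .$$

Define

$$\chi=\max\Big\{\sum_{i=1}^p|\mu_i|\;:\;d_1,\dots,d_p\in D\text{ are linearly independent and }\sum_{i=1}^p\mu_id_i\in D\Big\}.$$

Clearly $\chi\ge1$. In models (A) and (B) we have $|b|=\max_jb_j-\min_jb_j$. A basis is then a spanning tree on the classes and an expansion is a path in that tree, so $\chi=p=K-1$.

The algorithm uses two parameters,

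$$H=\begin{cases}2\sqrt K\,R&\text{in model (A)},\\ 2\chi R&\text{otherwise},\end{cases}\qquad V=\begin{cases}K&\text{in models (A) and (B)},\\ p\ln(2|\mathcal Y|)&\text{otherwise.}\end{cases}\tag{3}$$

Note that $H\ge2R$ and $V\ge p$. Gradient steps in $b$ are taken in coordinates where $\|d\|\le1$ for all $d\in D$ and $\|b\|\le\sqrt p\,|b|$ for all $b$. Such coordinates exist by John's theorem, applied to the symmetric body $\operatorname{conv}D$.

### 2.2 Epochs with refitted biases

As in Hazan and Kale [6], we run stochastic sub-gradient descent in epochs on shrinking balls. The biases cannot be handled in the same way, since they need not approach their optimal values. Instead, each epoch refits them on a fresh sample and then confines them to a small neighborhood of the fitted values. This neighborhood need not contain any optimal bias vector.

**Fig. 1** The algorithm. The operators $\Pi_W,\Pi_B$ are Euclidean projections, and $C_0$ is a large absolute constant.

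> INPUT: $S,\lambda,R,\epsilon,\delta$
>
> INITIALIZE: Set $w_0=0$, $G=H\sqrt p$ and $r_s=2^{2-s}R/\lambda$. Let $L$ be the first $s\ge1$ with $\lambda r_s^2/8\le\epsilon$.
>
> FOR $s=1,\dots,L$
>
> 1. Set $\delta_s=2^{s-L-2}\delta$, $\;N_s=\lceil C_0H^2(V+\ln(1/\delta_s))/(\lambda r_s)^2\rceil$ and $\eta=r_s/(4G\sqrt{N_s})$.
> 2. Draw $N_s$ examples. Let $b_0$ minimize their total loss with the weights fixed at $w_0$.
> 3. Set $W=\{w:\|w-w_0\|\le r_s\}$, $\;B=\{b:|b-b_0|\le Hr_s\}$ and $(w,b)=(w_0,b_0)$.
> 4. Repeat $N_s$ times: draw $(x,y)$, find a maximizer $j$ in Eq. 1, and set
> $$w\leftarrow\Pi_W\big(w-\eta(\lambda w+\phi(x,j)-\phi(x,y))\big),\qquad b\leftarrow\Pi_B\big(b-\eta G^2(a_j-a_y)\big).$$
> 5. Replace $w_0$ by the average of the $N_s$ weight vectors at which sub-gradients were taken.
>
> OUTPUT: $w_0$

All draws are uniform and independent. Step 2 is a linear program whose size depends neither on $m$ nor on the dimension of $w$. In models (A) and (B) it is the dual of a transportation problem.

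## 3 Analysis

The minima over $b$ above are attained, because the loss is nonnegative, convex and piecewise linear. The function $f(w)-\frac\lambda2\|w\|^2$ is convex and $2R$-Lipschitz. Hence

$$\|w^\star\|\le\frac{2R}\lambda,\qquad f(w)-f(w^\star)\ge\frac\lambda2\|w-w^\star\|^2.\tag{4}$$

We first show that two predictors with similar weights can almost trade their biases without increasing their combined objective, however far apart the biases are.

**Lemma 1** *For any $(w,b)$ and $(w',b')$ there is a vector $\xi$ with $|\xi|\le H\|w-w'\|$ such that*

$$F(w,b'+\xi)+F(w',b-\xi)\le F(w,b)+F(w',b').$$

*Proof* Let $\beta=b-b'$, and let $\rho_{jk}$ be an upper bound on $|\langle w-w',\phi(x,k)-\phi(x,j)\rangle|$ valid for all $x$. We claim that the inequality holds whenever $\tau=\beta-\xi$ satisfies

$$\langle\tau,a_k-a_j\rangle\le\big[\langle\beta,a_k-a_j\rangle-\rho_{jk}\big]_+\quad\text{for all }j,k.\tag{5}$$

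Fix an example, and let $u_j$ and $u'_j$ be the terms of the maximum in Eq. 1 at $(w,b)$ and at $(w',b')$. The new biases are $b-\tau$ and $b'+\tau$. The two new losses therefore add up to $u_j+u'_k+\langle\tau,a_k-a_j\rangle$ for some $j,k$. On the other hand,

$$(u_k+u'_j)-(u_j+u'_k)\ge\langle\beta,a_k-a_j\rangle-\rho_{jk}.$$

By Eq. 5, the new sum is at most $\max\{u_j+u'_k,\;u_k+u'_j\}$, which is at most the old sum. Averaging over the examples proves the claim. It remains to construct $\xi$.

In general we take $\rho_{jk}=\rho=2R\|w-w'\|$. Starting from $\tau=\beta$, we move $\tau$ for total time $\rho$ as follows. Consider the polyhedron of all $v$ such that, for every $d\in D$,

$$\langle v,d\rangle\ge1\ \text{ if }\langle\tau,d\rangle>0,\qquad\langle v,d\rangle=0\ \text{ if }\langle\tau,d\rangle=0.$$

It contains a large multiple of $\tau$. It contains no line, because one of $\pm d$ is constrained for every $d\in D$. So it has a vertex $v$. At this vertex $\langle v,d_i\rangle\in\{0,1\}$ for some basis $d_1,\dots,d_p\in D$, and hence $|v|\le\chi$.

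Move $\tau$ with velocity $-v$ until a positive product $\langle\tau,d\rangle$ reaches zero, and then choose a new vertex. A product that is zero stays zero, so there are finitely many phases and no product reverses its sign. Every positive product decreases at rate at least one. At time $\rho$, therefore, Eq. 5 holds and $|\xi|\le\chi\rho$.

In model (A) we can take $\rho_{jk}=\rho_j+\rho_k$, where $\rho_j=R\|w_j-w'_j\|$. Let $U=\bigcup_j[\beta_j-\rho_j,\beta_j+\rho_j]$, and let $\xi_j$ be the length of $U\cap(-\infty,\beta_j]$. Whenever $\beta_j\le\beta_k$,

$$\min\{\beta_k-\beta_j,\;\rho_j+\rho_k\}\le\xi_k-\xi_j\le\beta_k-\beta_j .$$

These two inequalities give Eq. 5 for the two orders of $j$ and $k$. Finally, $|\xi|\le2\sum_j\rho_j\le2\sqrt KR\|w-w'\|$. □

It follows that we may optimize near any biases at which the objective has a small slope.

**Lemma 2** *Assume that $\|w_0-w^\star\|\le r$ and that, for some $\theta\ge0$,*

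$$F(w_0,b)\ge F(w_0,b_0)-\theta\,|b-b_0|\quad\text{for all }b.\tag{6}$$

*Let $Q=\{(w,b):\|w-w_0\|\le r,\ |b-b_0|\le Hr\}$. Then every $(w,b)\in Q$ satisfies*

$$f(w)-f(w^\star)\le F(w,b)-\min_QF+4\theta Hr .$$

*Proof* Let $b^\star$ be optimal for $w^\star$. Lemma 1, applied to $(w,b)$ and $(w^\star,b^\star)$, gives $\xi$ with $|\xi|\le2Hr$. Writing $b_1=b-\xi$, we have $|b_1-b_0|\le3Hr$ and

$$f(w)-f(w^\star)\le F(w,b^\star+\xi)-F(w^\star,b^\star)\le F(w,b)-F(w^\star,b_1).$$

A second application, to $(w^\star,b_1)$ and $(w_0,b_0)$, gives $\xi'$ with $|\xi'|\le Hr$ and

$$F(w^\star,b_1)\ge F(w^\star,b_0+\xi')+\big[F(w_0,b_1-\xi')-F(w_0,b_0)\big].$$

The point $(w^\star,b_0+\xi')$ lies in $Q$, and the bracket is at least $-4\theta Hr$ by Eq. 6. □

To show that refitting produces a small slope, we use a standard uniform convergence bound [9]. For a class of $[-1,1]$-valued functions of pseudo-dimension at most $V$, with probability at least $1-\delta$, all averages over $N$ independent draws are within $C\sqrt{(V+\ln(1/\delta))/N}$ of their expectations.

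**Lemma 3** *Fix $w_0$, and let $b_0$ minimize the loss at $w_0$ on $N$ independent draws. With probability at least $1-\delta$, Eq. 6 holds with $\theta=C\sqrt{(V+\ln(1/\delta))/N}$.*

*Proof* Let $J(b;z)$ be the set of maximizers in Eq. 1 at $(w_0,b)$. For $|u|\le1$, the derivative of the loss in the bias direction $u$ is

$$h_{b,u}(z)=\max_{j\in J(b;z)}\langle u,a_j-a_y\rangle\in[-1,1].$$

By optimality, the sample average of $h_{b_0,u}$ is nonnegative. By convexity, $F(w_0,b_0+tu)\ge F(w_0,b_0)+t\,\mathbb E h_{b_0,u}$ for $t\ge0$. It is thus enough to prove uniform convergence for the functions $h_{b,u}$.

Given $n\ge2p$ examples $z_i$ and thresholds $t_i$, the comparisons $h_{b,u}(z_i)>t_i$ are determined by the signs of at most $n|\mathcal Y|^2$ affine functions of $(b,u)\in\mathbb R^{2p}$. These have at most $(Cn|\mathcal Y|^2/p)^{2p}$ sign patterns. The pseudo-dimension is therefore $O(p\ln(2|\mathcal Y|))$, which settles the general case.

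In models (A) and (B), shift $u$ into $[0,1]^K$ and put $U_t=\{j:u_j>t\}$. Then

$$h_{b,u}(z)=\int_0^1\big(\mathbb 1[J(b;z)\cap U_t\neq\emptyset]-\mathbb 1[y\in U_t]\big)\,dt .$$

The events $\{y\in U\}$, for $U\subseteq[K]$, have VC dimension at most $K$. So do the events $\{J(b;z)\cap U\ne\emptyset\}$. To see this, write $s_j=\Delta(j,y)+\langle w_0,\phi(x,j)\rangle$. Given finitely many examples and finitely many pairs $(b,U)$, for all large $M$ the event coincides with

$$K\sum_{j\in U}e^{Mb_j}e^{Ms_j}\ge\sum_{j\notin U}e^{Mb_j}e^{Ms_j}.$$

This is a homogeneous halfspace in the vector $(e^{Ms_j})_j\in\mathbb R^K$, and such halfspaces cannot shatter $K+1$ points. Apply the uniform bound to the two classes of events and integrate over $t$. □

We can now bound the number of examples.

**Theorem 1** *With probability at least $1-\delta$, the algorithm of Fig. 1 returns an $\epsilon$-accurate vector. The number of examples that it reads is at most*

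$$\frac{CH^2\,(V+\ln(1/\delta))}{\lambda\epsilon}.$$

*Proof* Consider an epoch that starts with $\|w_0-w^\star\|\le r=r_s$. By Eq. 4, the first epoch does. Write $N=N_s$ and $Q=W\times B$. On $W$ we have $\|w\|\le6R/\lambda$, so the sub-gradient in $w$ has norm at most $8R\le4H$.

In the variables $(w,b/G)$, step 4 is projected sub-gradient descent with step size $\eta$. Its sub-gradients have squared norm at most $17G^2$, and it starts within distance $\sqrt2\,r$ of a minimizer $(w^\circ,b^\circ)$ of $F$ on $Q$. Let $Z_t$ be the inner product of the $t$-th sub-gradient with the difference between the $t$-th iterate and this minimizer. The usual regret bound [16] gives

$$\sum_{t=1}^NZ_t\le\frac{r^2}\eta+\frac{17}2\eta G^2N\le7Gr\sqrt N.$$

Moreover, $|Z_t|\le4H\cdot2r+2Hr=10Hr$. The conditional expectation of $Z_t$ is at least the value of $F-\min_QF$ at the $t$-th iterate. By Azuma's inequality and convexity, with probability at least $1-\delta_s$ the average iterate satisfies

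$$F(\bar w,\bar b)-\min_QF\le CHr\sqrt{(p+\ln(1/\delta_s))/N}.$$

Combine this with Lemmas 2 and 3. If $C_0$ is large enough, then with probability at least $1-2\delta_s$,

$$f(\bar w)-f(w^\star)\le CHr\sqrt{(V+\ln(1/\delta_s))/N}\le\lambda r^2/8 .$$

By Eq. 4, $\|\bar w-w^\star\|\le r/2$, as the next epoch requires. The total failure probability is at most $\sum_s2\delta_s\le\delta$, and the last epoch ends with accuracy $\epsilon$.

Since $\lambda r_L^2\ge2\epsilon$, the number of examples is

$$2\sum_{s=1}^LN_s\le\frac{CH^2}{\lambda\epsilon}\sum_{i\ge0}4^{-i}\big(V+\ln(1/\delta)+i+2\big),$$

which gives the stated bound. □

**Corollary 1** *In model (A), $N(\epsilon)\le CK^2R^2/(\lambda\epsilon)$. In model (B), $N(\epsilon)\le CK^3R^2/(\lambda\epsilon)$.*

## 4 A lower bound for multiclass problems

In this section we show that neither exponent in Corollary 1 can be reduced. For a distribution $P$ over examples, define $f_P$ and $w^\star(P)$ by replacing the average in Eq. 2 with an expectation. We first turn a training algorithm into an estimator.

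**Lemma 4** *Consider a family of distributions on a common finite set of examples, with all probabilities bounded below by a fixed positive number. There is an estimator that takes $N(\epsilon)$ independent draws from any $P$ in the family and, with probability at least $0.89$, outputs a vector within $2\sqrt{\epsilon/\lambda}$ of $w^\star(P)$.*

*Proof* Run the training algorithm on a set of $m$ independent draws, generating each example only when it is first read. Fix $\kappa\in(0,1)$. For large $m$, uniformly over the family, all empirical frequencies are within a factor $1\pm\kappa$ of the true ones with probability at least $0.99$. Since the loss is nonnegative, $(1-\kappa)f_P\le f\le(1+\kappa)f_P$ on this event. Also $\min f_P\le f_P(0)\le1$. If $\kappa$ is small in terms of $\epsilon$, an $\epsilon$-accurate vector for $f$ is therefore $2\epsilon$-accurate for $f_P$. Now apply Eq. 4. □

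### 4.1 The construction

Let $n=\lfloor(K-1)/2\rfloor\ge4$. We use a class $0$, *path* classes $1,\dots,n$, and *leaf* classes $\bar1,\dots,\bar n$. The path and leaf classes are called *ordinary*. If $K$ is even, one class is left over and labels no example.

An instance is a pair $x=(x',\omega)\in\mathbb R^{2n}\times\mathbb R$. The weights consist of one vector $w'_j\in\mathbb R^{2n}$ per class and a further vector $w''$. The score of class $j$ is

$$\langle w,\phi(x,j)\rangle=\langle w'_j,x'\rangle+\omega\langle w'',z_j\rangle,$$

where the $z_j$ are unit vectors. Taking them orthonormal gives model (A). For model (B), we fix one unit vector $z$ and take $z_t=(-1)^tz$ on the path and $z_j=z$ elsewhere.

Let $(v_j)$ be an orthonormal basis of $\mathbb R^{2n}$, indexed by the ordinary classes. Set

$$\mu=\frac1{4n},\qquad A=\frac{\sqrt\lambda}2,\qquad\alpha=\frac A{40n^2}.$$

Let $\omega_t=(-1)^tR/2$ for $1\le t<n$, and let $\omega_j=0$ for the other ordinary classes. Given a distribution $q$ on $[n]$, define $P_q$ as follows. Each ordinary class $j$ has an *anchor* $(Av_j,\omega_j)$, with label $j$ and probability $\mu$. It also has a *probe* $(\alpha\pi_j,\omega_j)$, with label $0$, given by this table.

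| Class $j$ | $\pi_j$ | Probability of the probe |
|---|---|---|
| $t<n$ | $v_t+v_{t+1}$ | $\mu$ |
| $n$ | $v_n+\sum_iv_{\bar i}$ | $\mu$ |
| $\bar i$ | $2v_{\bar i}+v_1$ | $q_i/4$ |

The probabilities sum to one, $\|\pi_j\|^2\le n+1$, and all features have norm at most $R$. Put

$$g=\sum_{t=1}^{n-1}(-1)^t(z_t-z_{t+1}).$$

Then $\|g\|^2=4n-6$ in model (A), and $\|g\|^2=4(n-1)^2$ in model (B). Let $q^0$ be the uniform distribution on $[n]$. The next lemma shows that the optimal weights encode the distance from $q$ to $q^0$, magnified by $\|g\|$.

**Lemma 5** *If $\|q-q^0\|_1\le\theta_0:=\lambda/(800n^5R^2)$, then the component $w''$ of $w^\star(P_q)$ equals*

$$\frac{R\,\|q-q^0\|_1}{16\lambda}\,g .$$

*Proof* We route the probability of every example to classes. A pair $(w,b)$ is optimal if the following three conditions hold, because the routing then exhibits zero as a sub-gradient of $F$.

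1. Each class receives exactly its probability as a label.
2. The vector $\lambda w$ is the sum of $\phi(x,y)-\phi(x,j)$, weighted by the mass routed from $(x,y)$ to $j$.
3. Mass is routed only to maximizers in Eq. 1.

*The routing.* Call a leaf $\bar i$ *full* if $q_i>1/n$, and let

$$E=\sum_i[q_i/4-\mu]_+=\|q-q^0\|_1/8\le\mu .$$

- Every anchor sends all its mass to class $0$.
- Probe $\bar i$ sends $\min\{q_i/4,\mu\}$ to class $\bar i$ and the rest to class $1$.
- Probe $t<n$ sends $\mu-E$ to class $t$ and $E$ to class $t+1$.
- Probe $n$ sends $\mu-E$ to class $n$ and $[\mu-q_i/4]_+$ to each leaf $\bar i$.

Every ordinary class receives $\mu$ and class $0$ receives $1/2$, so condition 1 holds.

*The weights.* Define $w$ by condition 2. For ordinary $j$ this gives

$$\lambda w'_j=\mu(Av_j-\alpha\tilde\pi_j),$$

where $\tilde\pi_j$ is a convex combination of the vectors $\pi_k$. The vector $w'_0$ is minus the sum of these $w'_j$. For $t<n$, anchor $t$ and probe $t$ together contribute $\omega_tE(z_t-z_{t+1})$ to $\lambda w''$. The other examples contribute nothing. Thus $w''=REg/(2\lambda)$, which is the claimed value.

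*The biases.* It remains to choose $b$ so that condition 3 holds. Let $h=\mu A\alpha/\lambda=1/(640n^3)$. On probe $k$, the score of an ordinary class $j$ differs from the *ideal score* $h\langle v_j,\pi_k\rangle$ by at most

$$\frac{\mu\alpha^2(n+1)}\lambda+\frac{nR^2E}{2\lambda}\le\frac h{20n}+\frac h{20n}=:\zeta .$$

Here we used $\|g\|\le2n$ and $E\le\theta_0/8$. Define the *ideal bias* to be $-h$ for full leaves and $0$ for the other ordinary classes. Among the ordinary classes, ideal score plus ideal bias is maximized

- on probe $t<n$, by $t$ and $t+1$;
- on probe $n$, by $n$ and all leaves that are not full;
- on probe $\bar i$, by $\bar i$ and $1$ if the leaf is full, and by $\bar i$ alone otherwise.

In each case the remaining ordinary classes trail by at least $h$, and the routing uses only the listed classes.

The ties in this list form a tree on the ordinary classes. It consists of the path, with the full leaves attached to class $1$ and the other leaves attached to class $n$. Its depth from class $1$ is at most $n$. Set $b_1=0$, and choose the other biases along the tree so that each tie is exact for the true scores. Each bias is then within $2n\zeta$ of its ideal value. Each sum of score and bias is within $(2n+1)\zeta<h/2$ of its ideal value. The list of maximizers is therefore unchanged.

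Finally, set $b_0=1/2$, and give the leftover class, if any, the bias $-1$. For every class, including $0$, we have $\|w'_j\|\le2\sqrt n\,\mu A/\lambda$, and every instance has $\|x'\|\le A$. All scores are thus at most $1/(8\sqrt n)+h\le1/8$ in absolute value. The ordinary biases are also at most $1/8$ in absolute value. Consequently, on an anchor the maximum in Eq. 1 is attained by class $0$. On a probe, the terms of the ordinary classes are positive and exceed that of the leftover class, so the maximum is attained by the classes listed above. This proves condition 3. □

### 4.2 The reduction

We use the following case of the lower bound of Canonne et al. [1, Theorem 1.1 and Corollary 3.2], which they prove for the uniform reference distribution. For $n\ge C$ and $0<\theta\le c$, any test that distinguishes $\|q-q^0\|_1\le\theta/2$ from $\|q-q^0\|_1\ge\theta$ with probability $4/5$ needs at least $cn/(\theta^2\ln n)$ draws from $q$.

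**Theorem 2** *Let $K\ge C$ and $\epsilon\le c\lambda/(K^{10}R^2)$. Then*

$$N(\epsilon)\ge\frac{cK^2}{\ln K}\cdot\frac{R^2}{\lambda\epsilon}\quad\text{in model (A)},\qquad N(\epsilon)\ge\frac{cK^3}{\ln K}\cdot\frac{R^2}{\lambda\epsilon}\quad\text{in model (B)}.$$

*Proof* Set $\theta=160\sqrt{\lambda\epsilon}/(R\|g\|)$. Since $\|g\|^2\ge n$, the assumption on $\epsilon$ gives

$$\theta^2/\theta_0^2\le Cn^9R^2\epsilon/\lambda\le c'/n,\tag{7}$$

where $c'$ can be made as small as we wish by the choice of $c$.

We build a test for $q$. First use $Cn/\theta_0^2$ draws to estimate $q$ to within $\theta_0/4$ in $\ell_1$, with probability at least $0.99$. If the estimate is farther than $3\theta_0/4$ from $q^0$, answer "far". This answer is correct because $\theta\le\theta_0$.

Otherwise $\|q-q^0\|_1\le\theta_0$, and in particular every $q_i\ge1/(2n)$. A draw from $P_q$ can be simulated with at most one draw from $q$. By Lemmas 4 and 5, $N(\epsilon)$ further draws estimate $\|q-q^0\|_1$ to within $32\sqrt{\lambda\epsilon}/(R\|g\|)=\theta/5$, which separates the two cases.

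The test succeeds with probability at least $0.88$. Therefore

$$N(\epsilon)+\frac{Cn}{\theta_0^2}\ge\frac{cn}{\theta^2\ln n}.$$

By Eq. 7, the second term on the left is at most half of the right-hand side. Hence $N(\epsilon)\ge cn\|g\|^2R^2/(\lambda\epsilon\ln n)$. Substituting the two values of $\|g\|^2$ completes the proof. □

The distribution of the label under $P_q$ does not depend on $q$, so the simulation can draw all $m$ labels in advance. Theorem 2 therefore holds even if the algorithm is given every label, and hence the class frequencies, for free.

## 5 Other prediction problems and loss functions

For arbitrary vectors $a_j$, Theorem 1 bounds the price of the biases by $\chi^2p\ln(2|\mathcal Y|)$. We now show that the factor $\chi^2$ is always necessary, and apply this to sequences.

### 5.1 Arbitrary bias structures

**Lemma 6** *Let $|\mathcal Y|\ge3$. Suppose that $d=\sum_i\mu_id_i$, where $d,d_i\in D$, $\mu_i\ge0$ and $M=\sum_i\mu_i\ge1$. Suppose also that some $v$ with $|v|\le M$ satisfies $\langle v,d_i\rangle=1$ for all $i$. If $\epsilon\le\lambda/(1024M^2R^2)$, then $N(\epsilon)\ge cM^2R^2/(\lambda\epsilon)$.*

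*Proof* Let $w=(s,t)\in\mathbb R^2$ and $\sigma=\sqrt{\lambda/2}$. We describe an example by its label $y$, a nonempty set $J\not\ni y$ of *rivals*, and numbers $\omega_j\in[-R/2,R/2]$ for $j\in J$, which are zero unless specified. Its features are $(\sigma,0)$ for $y$, $(0,\omega_j)$ for a rival $j$, and $(-\sigma,0)$ for every other label. Its loss is at least

$$1-\sigma s+\max_{j\in J}\{\omega_jt+\langle b,a_j-a_y\rangle\},\tag{8}$$

with equality whenever $\sigma s=1/2$ and $|b|+R|t|/2\le1/2$.

For each $i$, write $d_i=a_j-a_k$ and pick a third label $y$. Give probability $\mu_i/(4M)$ to the example $(y,\{j,k\})$ with $\omega_j=-R/2$ and $\omega_k=R/2$. Give probability $\mu_i/(8M)$ to each of $(j,\{y\})$ and $(k,\{y\})$. Next, write $d=a_j-a_k$. Give probability $(1+\gamma)/4$ to $(j,\{k\})$ and $(1-\gamma)/4$ to $(k,\{j\})$, where

$$\gamma=\pm\frac{8\sqrt{\lambda\epsilon}}{MR},\qquad\text{so that}\qquad|\gamma|\le\frac\lambda{4M^2R^2}\le\frac1{4M}.$$

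Put $u_i=\langle b,d_i\rangle-Rt$. Averaging Eq. 8 gives

$$F(w,b)\ge\frac\lambda2(s^2+t^2)+1-\sigma s-\frac{\gamma MR}2\,t+\sum_i\mu_i\Big(\frac{|u_i|}{8M}-\frac{\gamma u_i}2\Big).$$

The last sum is nonnegative and vanishes at $b=Rtv$. The right-hand side is therefore minimized at

$$s=\frac\sigma\lambda,\qquad t=\frac{\gamma MR}{2\lambda}=\pm4\sqrt{\epsilon/\lambda},\qquad b=Rtv .$$

At this point $\sigma s=1/2$ and $|b|+R|t|/2\le2MR|t|\le1/4$. So Eq. 8 is exact there, and the point minimizes $F$.

By Lemma 4, $N(\epsilon)$ draws determine the sign of $\gamma$ with probability at least $0.89$. The two distributions have Kullback–Leibler divergence $O(\gamma^2)$, so Pinsker's inequality gives $N(\epsilon)\ge c/\gamma^2$. □

**Theorem 3** *Fix any vectors $a_j$, with $|\mathcal Y|\ge3$, and allow arbitrary features. For $\epsilon\le\lambda/(1024\chi^2R^2)$,*

$$c\,\chi^2\,\frac{R^2}{\lambda\epsilon}\le N(\epsilon)\le C\,\chi^2\,p\ln(2|\mathcal Y|)\,\frac{R^2}{\lambda\epsilon}.$$

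*Proof* The upper bound is Theorem 1. For the lower bound, take an expansion that attains $\chi$, and change the signs of the $d_i$ so that all $\mu_i\ge0$. The vector $v$ defined by $\langle v,d_i\rangle=1$ has $|v|\le\chi$. Apply Lemma 6 with $M=\chi$. □

Model (B) shows that the factor $p$ in the upper bound is needed in general, up to logarithms.

### 5.2 Sequence prediction

**Corollary 2** *In model (C), for $K\ge2$ and $\epsilon\le\lambda/(4096R^2)$,*

$$c\min\Big\{\frac{4^KR^2}{\lambda\epsilon},\ \frac1{\epsilon^2}\Big\}\le N(\epsilon)\le C\,8^KK^3\ln K\,\frac{R^2}{\lambda\epsilon}.$$

*In particular, $N(\epsilon)\ge c/\epsilon^2$ as soon as $K\ge\log_4(1/\epsilon)$.*

*Proof* The coordinates of each $d\in D$ sum to zero. Deleting one coordinate identifies $D$ with a spanning set of integer vectors in $\mathbb R^{K-1}$, each of norm at most $\sqrt8$. Cramer's rule and Hadamard's inequality give $\chi\le K8^{K/2}$, and Theorem 1 gives the upper bound.

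For the lower bound, fix $1\le k<K$ and let $d_i=a_{(i+1,1)}-a_{(i,i)}$ for $i\le k$. Then

$$a_{(k+1,k+1)}-a_{(1,1)}=\sum_{i=1}^k2^{k+1-i}d_i ,$$

and the coefficients sum to $M_k=2^{k+1}-2$. Let $v_i=2^{i-1}-1$ for $i\le k+1$, and $v_i=0$ otherwise. Then $\langle v,d_i\rangle=1$ and $|v|=M_k$.

Apply Lemma 6 with the largest $k<K$ such that $M_k^2\le\lambda/(1024R^2\epsilon)$. The value $k=1$ qualifies. Since $M_{k+1}\le3M_k$, the chosen $k$ satisfies $M_k^2\ge c\min\{4^K,\lambda/(R^2\epsilon)\}$. □

### 5.3 The log-loss

The analysis in Sect. 3 allows costs that are negative or vary from draw to draw. Let $(g_j)$ be independent standard Gumbel variables, drawn afresh with each example, and put $\Delta(j,y)=g_j-g_y$. The classical identity

$$\mathbb E\max_j(s_j+g_j-g_y)=\ln\sum_je^{s_j}$$

shows that the expectation of Eq. 1 is the multiclass log-loss. Theorem 1 therefore also holds for multinomial logistic regression with unregularized intercepts, whenever the minimum over $b$ is attained. Our lower bounds concern only the hinge loss.

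## 6 Conclusions

Without biases, the number of examples needed to train an SVM does not depend on the number of labels. This property is lost when the labels carry unregularized biases. The weights can still be found at the rate $1/T$, but the price is $K^2$ for the multiclass SVM and $K^3$ for joint features, up to a logarithm, and it is exponential in $K$ for sequences. Treating the biases as regularized features avoids the price, at the cost of changing the objective.

We have not closed the gap of $\ln K$, nor found the exact base of the exponential. The lower bounds are worst-case statements about the objective, for small $\epsilon$ and large training sets. The price at moderate accuracy, and its effect on classification error, remain open.
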